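# A relabeling approach for the generalization bound of supervised Mahalanobis distance metric learning

Claude

*Autonomous unpublished manuscript*

**Keywords:** Distance metric learning; Hypothesis margins; Classification stability; Generalization error

## Abstract

Chang (2012) bounded the generalization error of the nearest neighbor classifier under a learned Mahalanobis distance by combining classification stability, covering numbers, and a concentration inequality. In this paper, both inequalities of that theorem are proved, with the same constants and for all values of the parameters, by relabeling the training set and deleting one sample. The proof takes a few lines, cites no result, and gives a stronger, deterministic conclusion. It also shows that the right-hand sides of the two inequalities are never below one. Two extensions are added: one weakens the stability assumption, and the other removes it and gives a deviation term that tends to zero.

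## 1. Introduction

A distance metric for nearest neighbor (NN) classification is often learned from the same samples that later serve as prototypes. The leave-one-out error under the learned metric may then underestimate the generalization error. Chang [1] studied this gap for a boosting algorithm based on hypothesis margins [2]. His main result, Theorem 5 of [1], bounds the generalization error by the sum of a clipped leave-one-out error, a stability term, and a deviation term involving a covering number.

The proof in [1], the only earlier one known to us, follows the scheme of Hush et al. [3] for partly stable algorithms. It applies the exponential inequality of Bousquet and Elisseeff [4] to each fixed metric, and passes to all metrics through a cover whose size is estimated by a theorem of Zhang [5].

Other guarantees for metric learning have been derived from the stability of a regularized learner [6], from robustness [7], and from uniform convergence [8]. They concern different empirical quantities. For a fixed metric, exponential bounds for the NN rule were given by Devroye and Wagner [9], Celisse and Mary-Huard [10], and Bax et al. [11]. Kutin and Niyogi [12] argued that worst-case stability is a restrictive assumption, and introduced weaker notions.

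In this study, that restrictiveness is turned into a proof, which has two steps.

First, stability is required for every labeling of the training vectors, including one in which a class has only two members. Deleting one of them changes the output of the classifier at that point by their squared distance. Every squared distance in the training set is therefore at most the stability constant. The effect of a deletion was already computed in Lemma 6 of [1], where it bounds the stability constant from above. Here it is used in the opposite direction.

Second, a leave-one-out margin is a difference of two such squared distances. This bounds the clipped leave-one-out error from below, and the theorem follows.

Section 2 gives the proof and states two extensions. Section 3 compares the two proofs and explains what the theorem certifies. Section 4 concludes.

## 2. The proposed approach

### 2.1. The classifier and its errors

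Let $\mathcal D$ be a distribution over $\mathcal Z=\mathbb R^n\times\{-1,1\}$, and let $\mathcal X=((\mathbf x_1,y_1),\dots,(\mathbf x_N,y_N))$ be a training set. Write $\mathcal X^{\setminus i}$ for $\mathcal X$ without its $i$th sample. A metric matrix is a matrix $\mathbf M=\mathbf L\mathbf L^T$ with $\mathbf L\in\mathbb R^{n\times l}$, and $\|\mathbf v\|_{\mathbf M}^2=\mathbf v^T\mathbf M\mathbf v$.

For a set $\mathcal A$ of labeled prototypes, put

$$d_y(\mathbf x;\mathcal A)=\min_{(\mathbf x',y)\in\mathcal A}\|\mathbf x-\mathbf x'\|_{\mathbf M}^2,\qquad h_{\mathbf M;\mathcal A}(\mathbf x)=d_{-1}(\mathbf x;\mathcal A)-d_{+1}(\mathbf x;\mathcal A).$$

This is the classifier in Eq. (20) of [1]. The margin of a sample $(\mathbf x,y)$ is $y\,h_{\mathbf M;\mathcal A}(\mathbf x)=d_{-y}-d_y$, the squared distance to its nearest miss minus that to its nearest hit.

Let $\mathcal L_0(z)$ be $1$ for $z\le0$ and $0$ otherwise. For $\theta>0$, let $\mathcal L_\theta(z)=\min\{1,\max\{0,1-z/\theta\}\}$. The generalization error and the clipped leave-one-out error are

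$$er_{\mathcal D}(h_{\mathbf M;\mathcal X})=\mathbb E_{(\mathbf x,y)\sim\mathcal D}\,\mathcal L_0\big(y\,h_{\mathbf M;\mathcal X}(\mathbf x)\big),$$

$$\hat{er}^{\theta}_{loo}(h_{\mathbf M;\mathcal X})=\frac1N\sum_{i=1}^N\mathcal L_\theta\big(y_i\,h_{\mathbf M;\mathcal X^{\setminus i}}(\mathbf x_i)\big).$$

The classifier needs a prototype of each class. The leave-one-out error is thus defined exactly when each label occurs at least twice in $\mathcal X$, as is tacitly assumed in [1]. We call such a training set *regular*. Appendix A shows that Chang's bounds remain valid if the other training sets are admitted through the convention $\min\emptyset=+\infty$.

### 2.2. The generalization bound and its proof

The statement uses two notions from [1].

**Definition 1.** Let $\mathcal P(n,l)$ be the set of functions $\mathbf x\mapsto\|\mathbf x\|_{\mathbf M}^2$. Given $N$ points, each function yields a vector of values in $\mathbb R^N$. The covering number $\mathcal N(\mathcal P(n,l),\varepsilon,N)$ is the supremum, over the choice of points, of the least number of Euclidean balls of radius $\sqrt N\varepsilon$ that cover these vectors.

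We shall use only the fact that a covering number is at least one.

**Definition 2.** Fix a set $K\subseteq\mathbb R^n$ that contains the measurement vector with probability one. The classifier with a given $\mathbf M$ has classification stability $\beta$ if

$$\big|h_{\mathbf M;\mathcal A}(\mathbf x)-h_{\mathbf M;\mathcal A^{\setminus i}}(\mathbf x)\big|\le\beta\tag{1}$$

for all $\mathcal A\in(K\times\{-1,1\})^N$, all $\mathbf x\in K$, and all $i$ such that $\mathcal A^{\setminus i}$ contains both labels.

In [1], the definition is written with $K=\mathbb R^n$ and is applied with the vectors confined to a ball. Allowing any $K$ covers both cases.

The next theorem is Theorem 5 of [1], strengthened by its last sentence.

**Theorem 1.** *Let $\mathcal X$ consist of $N$ independent samples from a distribution $\mathcal D$ supported on a ball of radius $r$. Assume classification stability $\beta^*$ for every metric matrix of spectral norm one. Let $\theta>0$, $\varepsilon>0$, and $0<\delta<1$. With probability at least $1-\delta$, all such $\mathbf M$ satisfy*

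$$\begin{aligned}er_{\mathcal D}(h_{\mathbf M;\mathcal X})\le{}&\hat{er}^{\theta}_{loo}(h_{\mathbf M;\mathcal X})+\frac{\beta^*}{\theta}\\&+2\left(\frac{4N\beta^*}{\theta}+1\right)\sqrt{\frac1{2N}\left(\ln\mathcal N\Big(\mathcal P(n,l),\frac{\theta\varepsilon}{16r^2},N\Big)+\ln\frac1\delta\right)}\end{aligned}\tag{2}$$

*and, if $\delta\le e^{-1}$,*

$$\begin{aligned}er_{\mathcal D}(h_{\mathbf M;\mathcal X})\le{}&\hat{er}^{\theta}_{loo}(h_{\mathbf M;\mathcal X})+\frac{\beta^*}{\theta}\\&+\frac{2(4N\beta^*/\theta+1)}{\sqrt{2N}}\sqrt{\frac{\sqrt{2N}\,l\left\lceil 64lr^4/\theta\right\rceil\ln(2n+1)}{4N\beta^*/\theta+1}+\ln\frac1\delta}.\end{aligned}\tag{3}$$

*In fact, for every such $\mathbf M$ and every regular $\mathcal X$ with vectors in $K$,*

$$er_{\mathcal D}(h_{\mathbf M;\mathcal X})\le1\le\hat{er}^{\theta}_{loo}(h_{\mathbf M;\mathcal X})+\frac{\beta^*}{\theta}.\tag{4}$$

**Proof.** Fix $\mathbf M$, $\mathcal X$, and indices $i\ne j$. Form $\mathcal A$ from $\mathcal X$ by giving the label $+1$ to samples $i$ and $j$, and the label $-1$ to the other $N-2\ge1$ samples. Deleting sample $i$ from $\mathcal A$ leaves $d_{-1}(\mathbf x_i;\cdot)$ unchanged and raises $d_{+1}(\mathbf x_i;\cdot)$ from $0$ to $\|\mathbf x_i-\mathbf x_j\|_{\mathbf M}^2$. Hence (1) gives

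$$\|\mathbf x_i-\mathbf x_j\|_{\mathbf M}^2\le\beta^*.\tag{5}$$

Now return to the true labels. Each margin $y_i\,h_{\mathbf M;\mathcal X^{\setminus i}}(\mathbf x_i)$ is a difference of two of these squared distances, so it is at most $\beta^*$. Its loss is therefore at least $\mathcal L_\theta(\beta^*)\ge1-\beta^*/\theta$. Averaging over $i$ gives (4). Inequalities (2) and (3) follow because their last terms are nonnegative. □

### 2.3. Two extensions of the bound

Theorem 1 does not depend on either of the following results.

#### 2.3.1. Stability without relabeling

Definition 2, like the definitions in [1] and [4], ranges over all labelings. One may prefer to assume stability only for labeled samples that $\mathcal D$ can produce. The deletion argument still applies, with a factor of three.

**Theorem 2.** *Let $\mathcal S\subseteq\mathcal Z$ have probability one, and fix $\mathbf M$. Assume (1), with constant $\beta^*$, only for $\mathcal A\in\mathcal S^N$ and for vectors $\mathbf x$ that occur in $\mathcal S$. Then, for every regular $\mathcal X\in\mathcal S^N$ and every $\theta>0$, either $er_{\mathcal D}(h_{\mathbf M;\mathcal X})=0$ or $\hat{er}^{\theta}_{loo}(h_{\mathbf M;\mathcal X})\ge1-3\beta^*/\theta$. In both cases,*

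$$er_{\mathcal D}(h_{\mathbf M;\mathcal X})\le\hat{er}^{\theta}_{loo}(h_{\mathbf M;\mathcal X})+\frac{3\beta^*}{\theta}.\tag{6}$$

**Proof.** Given in Appendix B.

The last terms of (2) and (3) are at least $(\beta^*/\theta)\sqrt{32N\ln(1/\delta)}$. Thus (6) implies (3) throughout its range, and implies (2) whenever $\delta\le e^{-1/(8N)}$. Since a regular set has $N\ge4$, this includes every $\delta\le0.96$. For larger $\delta$, we claim (2) only under the original assumption, as in Theorem 1.

#### 2.3.2. A bound without stability

By (4), the bounds (2) and (3) cannot certify a small error. The following bound can. It uses the convention of Appendix A for training sets that are not regular.

**Theorem 3.** *Let $\mathcal X$ consist of $N\ge2$ independent samples from a distribution $\mathcal D$ supported on a ball of radius $r>0$. For $\theta>0$ and $0<\delta<1$, put*

$$\Lambda=nl\ln\left(1+\frac{64r^2N}{\theta}\right)+\ln\frac1\delta.$$

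*With probability at least $1-\delta$, every $\mathbf M=\mathbf L\mathbf L^T$ with $\mathbf L\in\mathbb R^{n\times l}$ of spectral norm at most one satisfies*

$$er_{\mathcal D}(h_{\mathbf M;\mathcal X})\le\hat{er}^{\theta}_{loo}(h_{\mathbf M;\mathcal X})+2\left(\frac\Lambda N\right)^{1/3}+\frac3N.$$

**Proof.** Given in Appendix C.

The method behind Theorem 3 is not new. The cube-root rate for a fixed metric is due to Devroye and Wagner [9]. Averaging over subsets by convexity goes back to Hoeffding [13], and was applied to holdout estimates in [14,15]. Bax et al. [11] averaged over holdout sets to obtain dimension-free NN bounds, with a faster rate for a corrected estimator, and suggested making such bounds uniform over metrics. Appendix C carries this out for the clipped leave-one-out error.

## 3. Discussions

### 3.1. Comparison with the earlier proof

Appendix C of [1] proves that the loss is Lipschitz in the metric, builds a cover from the theorem of [5], and takes a union bound. It then applies Theorem 12 of [4], which rests on McDiarmid's inequality. It reaches (2) by tying $\varepsilon$ to $\delta$, and (3) by estimating the solution of the resulting equation.

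The proof in Section 2.2 needs none of these steps. It uses one instance of (1) for each pair of samples, and it covers every $\varepsilon>0$. The only properties of the squared distance that it uses are that it is nonnegative and that it vanishes on identical points. Uniformity over the metrics is automatic because (4) is deterministic.

### 3.2. The size of the stability constant

The assumption of Theorem 1 can be satisfied. If $K$ is a closed ball of radius $r$, a deletion changes at most one of $d_{+1}$ and $d_{-1}$, and both lie in $[0,4r^2]$. So $\beta^*=4r^2$ is admissible, as observed in Corollary 7 of [1].

No smaller constant is admissible on that ball. To see this, apply (5) to the endpoints of a diameter parallel to a leading eigenvector of $\mathbf M$. For a general $K$, the same step shows that $\beta^*$ is at least the squared $\mathbf M$-diameter of $K$, however large $N$ is. By contrast, the last terms of (2) and (3) can tend to zero, for fixed $\theta$ and $\delta$, only if $\beta^*=o(N^{-1/2})$.

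Chang draws from his theorem the advice to keep both the leave-one-out error and the rank of the metric small. In view of (4), Theorem 1 cannot justify this advice, but Theorem 3 supports it. The convergence analysis and the experiments of [1] are unaffected.

## 4. Conclusion

Theorem 5 of [1] has been derived directly from the definition of classification stability. One relabeling and one deletion bound each squared distance in the training set, and hence each leave-one-out margin. The resulting deterministic inequality contains both parts of the theorem and shows that neither bound falls below one. A deviation term that vanishes with the sample size is available without any stability assumption.

## Appendix A. Training sets that are not regular

Let $N\ge2$. Put $\min\emptyset=+\infty$, and let both losses equal $1$ at $-\infty$ and $0$ at $+\infty$. Definition 2 is unchanged. We check that (2) and (3) still hold with probability at least $1-\delta$.

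Suppose first that both labels occur in $\mathcal X$. A sample that is alone in its class has leave-one-out margin $-\infty$ and loss $1$. Any other sample has a finite margin, and its existence forces $N\ge3$, which is all that (5) requires. Thus (4) holds.

Suppose next that only one label occurs. For every $\mathbf M$, the generalization error is then the probability of the absent label. The right-hand sides of (2) and (3) are at least $t=\sqrt{2\ln(1/\delta)/N}$. A failure therefore requires that $t<1$, that the label $y_1$ has probability below $1-t$, and that the other $N-1$ labels equal $y_1$. Conditioning on $y_1$, this has probability at most

$$(1-t)^{N-1}\le e^{-(N-1)t}\le e^{-Nt^2/2}=\delta.\qquad\square$$

## Appendix B. A proof for Theorem 2

Write $\rho(\mathbf u,\mathbf v)=\|\mathbf u-\mathbf v\|_{\mathbf M}^2$ and $\mathcal S_y=\{\mathbf x:(\mathbf x,y)\in\mathcal S\}$. Both $\mathcal S_{+1}$ and $\mathcal S_{-1}$ are nonempty because $\mathcal X$ is regular.

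Given $\mathbf a,\mathbf a'\in\mathcal S_y$, form a training set from $(\mathbf a,y)$, $(\mathbf a',y)$, and $N-2$ samples of $\mathcal S$ with label $-y$, repetitions being allowed. Deleting $(\mathbf a,y)$ changes $d_y(\mathbf u;\cdot)$ from at most $\rho(\mathbf u,\mathbf a)$ to $\rho(\mathbf u,\mathbf a')$, and leaves $d_{-y}$ unchanged. Hence

$$\rho(\mathbf u,\mathbf a')\le\rho(\mathbf u,\mathbf a)+\beta^*\qquad\text{for all }\mathbf u\in\mathcal S_{+1}\cup\mathcal S_{-1}.\tag{B.1}$$

Suppose that $er_{\mathcal D}(h_{\mathbf M;\mathcal X})>0$. Then some $(\mathbf x,y)\in\mathcal S$ has a nonpositive margin. Let $\mathbf p$ and $\mathbf q$ be its nearest hit and nearest miss in $\mathcal X$. By (B.1),

$$\rho(\mathbf x,\mathbf q)\le\rho(\mathbf x,\mathbf p)\le\rho(\mathbf x,\mathbf x)+\beta^*=\beta^*.$$

For any $\mathbf a\in\mathcal S_y$ and $\mathbf c\in\mathcal S_{-y}$, two more uses of (B.1) give

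$$\rho(\mathbf c,\mathbf a)\le\rho(\mathbf c,\mathbf x)+\beta^*\le\rho(\mathbf x,\mathbf q)+2\beta^*\le3\beta^*.$$

Every leave-one-out margin is therefore at most $3\beta^*$, and its loss is at least $1-3\beta^*/\theta$. □

## Appendix C. A proof for Theorem 3

We use Hoeffding's lemma [13]: a random variable $W$ with values in $[0,1]$ satisfies $\mathbb E\,e^{\lambda(\mathbb EW-W)}\le e^{\lambda^2/8}$ for every real $\lambda$.

We may assume that $N\ge4$ and $\Lambda\le N/8$, since otherwise the claimed bound is at least one. Put $s=(\Lambda/N)^{1/3}$ and $m=\lceil Ns/2\rceil$, so that $1\le m<N$.

Fix $\mathbf M$ for now. For $z=(\mathbf x,y)$ and a nonempty prototype set $\mathcal A$, write

$$\ell(\mathcal A,z)=\mathcal L_\theta\big(y\,h_{\mathbf M;\mathcal A}(\mathbf x)\big),\qquad R(\mathcal A)=\mathbb E_{z\sim\mathcal D}\,\ell(\mathcal A,z).$$

Since $\mathcal L_0\le\mathcal L_\theta$, it suffices to bound $G(\mathbf M)=R(\mathcal X)-\hat{er}^{\theta}_{loo}(h_{\mathbf M;\mathcal X})$.

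*Comparison with holdout estimates.* Write $z_i=(\mathbf x_i,y_i)$. Let $T$ be a uniformly random $m$-element subset of $\{1,\dots,N\}$, and let $\mathcal X^{\setminus T}$ omit the samples indexed by $T$. Put

$$\Delta_T=R(\mathcal X^{\setminus T})-\frac1m\sum_{i\in T}\ell(\mathcal X^{\setminus T},z_i),\qquad\Delta=\mathbb E_T\,\Delta_T.$$

Break distance ties by index. Deleting prototypes can lower the loss at $z$ only if the nearest miss of $z$ is deleted, which has probability at most $m/N$. Hence

$$R(\mathcal X)\le\mathbb E_T\,R(\mathcal X^{\setminus T})+\frac mN.$$

Likewise, for $i\in T$, the loss $\ell(\mathcal X^{\setminus T},z_i)$ can exceed $\ell(\mathcal X^{\setminus i},z_i)$ only if the nearest hit of $z_i$ in $\mathcal X^{\setminus i}$ is deleted. Given $i\in T$, this has probability at most $(m-1)/(N-1)\le m/N$. Hence

$$\mathbb E_T\,\frac1m\sum_{i\in T}\ell(\mathcal X^{\setminus T},z_i)=\frac1N\sum_{i=1}^N\mathbb E_T\big[\ell(\mathcal X^{\setminus T},z_i)\mid i\in T\big]\le\hat{er}^{\theta}_{loo}(h_{\mathbf M;\mathcal X})+\frac mN.$$

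Together these give

$$G(\mathbf M)\le\Delta+\frac{2m}N\le\Delta+s+\frac2N.\tag{C.1}$$

*Concentration.* Fix $T$ and condition on $\mathcal X^{\setminus T}$. The $m$ losses in $\Delta_T$ are then independent, lie in $[0,1]$, and have mean $R(\mathcal X^{\setminus T})$. Hoeffding's lemma gives $\mathbb E\,e^{\lambda\Delta_T}\le e^{\lambda^2/(8m)}$. By convexity of the exponential, the same bound holds for $\Delta$. Markov's inequality with $\lambda=4ms$ yields

$$P(\Delta>s)\le e^{-2ms^2}\le e^{-Ns^3}=e^{-\Lambda}.\tag{C.2}$$

*Passing to all metrics.* Put $\eta=\theta/(32r^2N)$. Take a maximal $\eta$-separated subset of the unit ball of $\mathbb R^{n\times l}$ in the spectral norm. It is an $\eta$-net. The open balls of radius $\eta/2$ around its members are disjoint and lie in the ball of radius $1+\eta/2$. Comparing volumes, it has at most $(1+2/\eta)^{nl}=\delta e^{\Lambda}$ members. By (C.1), (C.2), and a union bound, with probability at least $1-\delta$ every member $\mathbf L'$ satisfies $G(\mathbf L'\mathbf L'^T)\le2s+2/N$.

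Given $\mathbf L$ in the unit ball, choose a member $\mathbf L'$ within distance $\eta$. For $\|\mathbf v\|_2\le2r$,

$$\Big|\|\mathbf L^T\mathbf v\|_2^2-\|\mathbf L'^T\mathbf v\|_2^2\Big|\le2\eta\|\mathbf v\|_2^2\le8r^2\eta.$$

Replacing $\mathbf L$ by $\mathbf L'$ thus changes each finite margin by at most $16r^2\eta$, and leaves infinite margins unchanged. Each loss changes by at most $1/(2N)$, so $G$ changes by at most $1/N$. Therefore $G(\mathbf L\mathbf L^T)\le2s+3/N$. □

## References

[1] C.-C. Chang, A boosting approach for supervised Mahalanobis distance metric learning, Pattern Recognition 45 (2012) 844–862.

[2] K. Crammer, R. Gilad-Bachrach, A. Navot, N. Tishby, Margin analysis of the LVQ algorithm, in: Advances in Neural Information Processing Systems, 2002.

[3] D. Hush, C. Scovel, I. Steinwart, Stability of unstable learning algorithms, Machine Learning 67 (2007) 197–206.

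[4] O. Bousquet, A. Elisseeff, Stability and generalization, Journal of Machine Learning Research 2 (2002) 499–526.

[5] T. Zhang, Covering number bounds of certain regularized linear function classes, Journal of Machine Learning Research 2 (2002) 527–550.

[6] R. Jin, S. Wang, Y. Zhou, Regularized distance metric learning: theory and algorithm, in: Advances in Neural Information Processing Systems, 2009.

[7] A. Bellet, A. Habrard, Robustness and generalization for metric learning, arXiv:1209.1086.

[8] N. Verma, K. Branson, Sample complexity of learning Mahalanobis distance metrics, arXiv:1505.02729.

[9] L. Devroye, T.J. Wagner, Distribution-free inequalities for the deleted and holdout error estimates, IEEE Transactions on Information Theory 25 (2) (1979) 202–207.

[10] A. Celisse, T. Mary-Huard, Theoretical analysis of cross-validation for estimating the risk of the k-nearest neighbor classifier, Journal of Machine Learning Research 19 (58) (2018) 1–54.

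[11] E. Bax, L. Weng, X. Tian, Speculate-correct error bounds for k-nearest neighbor classifiers, arXiv:1410.2500.

[12] S. Kutin, P. Niyogi, Almost-everywhere algorithmic stability and generalization error, in: Proceedings of the Conference on Uncertainty in Artificial Intelligence, 2002, arXiv:1301.0579.

[13] W. Hoeffding, Probability inequalities for sums of bounded random variables, Journal of the American Statistical Association 58 (1963) 13–30.

[14] A. Blum, A. Kalai, J. Langford, Beating the hold-out: bounds for k-fold and progressive cross-validation, in: Proceedings of the Conference on Computational Learning Theory, 1999.

[15] M. Cornec, Concentration inequalities of the cross-validation estimate for stable predictors, arXiv:1011.5133.
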